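# Rounds versus Samples under Constraint Heterogeneity: A Square-Root Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reinforcement learning with constraint heterogeneity, $N$ agents share a Markov decision process with $M$ state-action pairs, and each observes only its own cost along its own trajectories. We ask what is lost because the agents cannot arrange to visit the same states. The loss is polynomial in the problem size, and it occurs in exactly one window of communication budgets. For $N=M=n$, the optimal number of samples for reaching accuracy $\varepsilon$ in $R$ rounds is about $n^2$ when $R\ll\varepsilon^{-1/2}$, about $n^{3/2}$ when $\varepsilon^{-1/2}\ll R\ll\varepsilon^{-2/3}$, and about $n$ when $R\gg\varepsilon^{-2/3}$. If the agents can reset to common states, the middle plateau falls to $n$.

## 1 Introduction

Federated reinforcement learning (FedRL) trains one policy from experience collected at separate sites. Jin, Zhang and Zhang (2024) introduced FedRL with *constraint heterogeneity*, in which the policy must satisfy $N$ constraints and each agent monitors only one. Their algorithm, FedNPG, alternates $E$ local primal-dual updates with policy averaging. Its error bound after $T$ updates scales as $EN/\sqrt T$, so the guarantee calls for at least order $N^2/\varepsilon^2$ rounds.

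In this paper, we examine a second feature of their model: every agent draws its own trajectories. When the state space is large, two agents almost never evaluate their costs at the same state. Two groups of users of a language model, for instance, rarely submit the same prompt. This looks harmless, since each constraint is an expectation involving only one agent's cost. Is it harmless?

It is not. To save rounds, a server must predict whose constraint will break when it repairs another. That prediction depends on correlations between the agents' advantage functions. Agents who can probe common states measure these correlations cheaply. Agents who cannot must wait for birthday collisions, at about $\sqrt M$ samples each. We prove that this many samples are necessary, and that pairwise collisions suffice in every MDP.

Our contributions are the following.

- We show that any protocol with $o(\varepsilon^{-2/3})$ rounds needs $\Omega(\varepsilon N\sqrt M)$ samples. This holds with known dynamics, noiseless costs, a constant Slater margin and unlimited messages.
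- We give a protocol, FedPair, whose sample count has this dependence on $N$ and $M$, plus an unavoidable term linear in $M$. It uses $\tilde O(\varepsilon^{-1/2})$ rounds for any fixed discount factor. With resets, its sample count is linear in $N+M$.
- We locate both ends of the plateau, which determines the trade-off with and without resets.

## 2 Constrained Reinforcement Learning

### 2.1 Constrained Markov decision processes

A constrained MDP (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, dynamics $\mathcal P$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. Put $M=|\mathcal S||\mathcal A|$. The reward $r$ and costs $c_1,\dots,c_N$ map $\mathcal S\times\mathcal A$ to $[0,1]$, and the thresholds $d_i$ lie in $[0,1]$. We use normalized values $J_f(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tf(s_t,a_t)$, and set
$$J^*=\max\{J_r(\pi):J_{c_i}(\pi)\le d_i\text{ for all }i\}.$$
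For $\varepsilon\in(0,1/4)$, an *$\varepsilon$-solution* is a policy with $J_r\ge J^*-\varepsilon$ and $J_{c_i}\le d_i+\varepsilon$ for all $i$.

The notation $\tilde O$ hides logarithmic factors. The notation $O^*$ hides a fixed polynomial in $1/\varepsilon$, $1/(1-\gamma)$ and $\log(2NM)$.

### 2.2 Occupancy measures

Fix $\tau=\Theta(\varepsilon/\log(1/\varepsilon))$ with $\tau\le1/154$ and $154\tau(1+\log(1/\tau))\le\varepsilon$. Put
$$H=\left\lceil\frac{\log(1/\tau)}{1-\gamma}\right\rceil,\qquad\kappa=(1-\gamma)H,\qquad Z=\{0,\dots,H-1\}\times\mathcal S\times\mathcal A.$$
Then $\gamma^H\le\tau$, $\kappa\ge5$ and $154\kappa\tau\le\varepsilon$.

A policy has occupancy $x^\pi(h,s,a)=\Pr_\pi(s_h=s,a_h=a)/H$. These probability vectors form a polytope $Q$, and each is realized by a Markov policy (Altman, 1999).

For a reward level $v\in[0,1]$, define *rows* in $[-1,1]^Z$ by $b_0=\gamma^h(v-r)$ and $b_i=\gamma^h(c_i-d_i)$. They satisfy
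$$|J_{c_i}(\pi)-d_i-\kappa\langle b_i,x^\pi\rangle|\le\tau,\qquad|v-J_r(\pi)-\kappa\langle b_0,x^\pi\rangle|\le\tau.\tag{1}$$

## 3 Federated Reinforcement Learning with Unshared States

### 3.1 Rounds, samples and resets

To take one *sample*, agent $i$ either stays at its current state or draws a fresh state from $\rho$. It then chooses an action and observes $c_i$ and the next state. In the model *with resets*, it may instead start the sample from any state it names.

In a *round*, the server sends each agent a message and a quota. Each agent takes at most its quota of samples, adaptively, and replies. Messages and computation are unrestricted. An *$(R,B)$-protocol* is a randomized procedure with $R\ge1$ rounds whose quotas always sum to at most $B$. It must output an $\varepsilon$-solution with probability at least $2/3$.

### 3.2 A cut-or-reweight method

We use two one-round operations, justified in Appendix B.

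- **Evaluate**$(x)$ estimates every $\langle b_i,x\rangle$ within $\tau$, using $O^*(N)$ samples.
- **Learn**$(i)$ returns $\hat b_i\in[-1,1]^Z$ with $\langle|\hat b_i-b_i|,x\rangle\le\tau$ for all $x\in Q$, using $O^*(M)$ samples.

For a set $I$ of learned rows, let
$$K(I)=\{x\in Q:\langle\hat b_i,x\rangle\le2\tau\text{ for all }i\in I\}.$$
Its *center* is its point of largest Shannon entropy, and $\Phi(I)\in[0,\log|Z|]$ is that entropy.

A *$(\delta,w)$-step*, where $w\ge\tau$, uses $O(1)$ rounds to enlarge $I$ to some $I'$. If $\Phi(I)-\Phi(I')>\delta$, it returns nothing. Otherwise it returns $x\in Q$ which, with high probability, satisfies
$$\langle b_i,x\rangle\le70\tau\quad(i\in I),\qquad\langle b_i,x\rangle\le w\quad(0\le i\le N).\tag{2}$$

**Algorithm 1 (for a fixed level $v$).** Start with $I=\emptyset$ and weights $W_0=\dots=W_N=1$. Repeat the following until $T=\lceil w\log(N+1)/\tau\rceil$ points have been kept, aborting if $K(I)$ becomes empty.

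1. Draw $\tilde O(\tau^{-2})$ indices independently, with probabilities proportional to $W_i$. Learn these rows and add them to $I$.
2. Perform a $(\delta,w)$-step.
3. If it returns $x$, keep $x$, obtain estimates $\hat v_i$ from Evaluate$(x)$, and multiply each $W_i$ by $1+[\hat v_i]_+/(2w)$.

Return the average of the kept points.

Sampling and reweighting constraints follows Clarkson (1995). The entropy potential is that of totally corrective boosting (Warmuth et al., 2006).

## 4 Theoretical Analysis

### 4.1 The FedCut and FedPair algorithms

The two instances of Algorithm 1 differ in their step.

**FedCut** evaluates the center, learns the row with the largest estimate, and returns the old center if the entropy drops by at most $\delta$. This gives $w=2\sqrt\delta$.

**FedPair** achieves $w=O(H^2\delta)$. It collects samples once, and then simulates a long primal-dual game without communicating. The simulated policy responds *affinely* to all costs that have not been learned. Every payoff is therefore at most quadratic in the unknown costs, and pairwise collisions suffice to estimate it. Appendix A gives the implementation.

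### 4.2 Technical assumptions

**Assumption 4.1 (Feasibility).** Some policy satisfies all constraints.

**Assumption 4.2 (Public common part).** The server knows $\mathcal P,\rho,r,\gamma$ and the thresholds. The costs are known only through samples.

The second assumption isolates the effect of constraint heterogeneity. Remark 2 discusses its removal.

### 4.3 Main results and discussions

All proofs are in Appendix C.

**Theorem 4.1.** Under Assumptions 4.1 and 4.2, there are $(R,B)$-protocols with

- (a) $R=\tilde O(\varepsilon^{-2/3})$ and $B=O^*(N+M)$;
- (b) $R=\tilde O((1-\gamma)^{-1}\varepsilon^{-1/2})$ and $B=O^*(N\sqrt M+M)$;
- (c) $R=\tilde O((1-\gamma)^{-3/2}\varepsilon^{-1/2})$ and $B=O^*(N+M)$, in the model with resets.

**Theorem 4.2.** Let $\gamma\in[0,1)$ and $N\ge2(R+1)$. The following hold even for CMDPs in which a known policy satisfies every constraint with margin $1/2$.

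- (a) Let $|\mathcal A|=3$, $|\mathcal S|\ge\varepsilon^{-2}\log(20N)$ and $R+1\le(50\varepsilon)^{-2/3}$. Every $(R,B)$-protocol without resets has $B>\varepsilon N\sqrt{|\mathcal S|}/3$.
- (b) Let $|\mathcal S|=1$, $|\mathcal A|\ge4/\varepsilon$ and $R+1\le(32\varepsilon)^{-1/2}$. Every $(R,B)$-protocol, with or without resets, has $B>\varepsilon N|\mathcal A|$.

**Corollary 4.3.** Fix $\gamma$ and $\alpha>0$. Let $n\to\infty$ with $\log\log n\ll\log(1/\varepsilon)\ll\log n$, and let $R=\lceil\varepsilon^{-\alpha}\rceil$. The least budget $B$ that suffices for all CMDPs with $N,M\le n$ is as follows.

| | $\alpha<1/2$ | $1/2<\alpha<2/3$ | $\alpha>2/3$ |
|---|---|---|---|
| Own trajectories | $n^{2+o(1)}$ | $n^{3/2+o(1)}$ | $n^{1+o(1)}$ |
| With resets | $n^{2+o(1)}$ | $n^{1+o(1)}$ | $n^{1+o(1)}$ |

***Remark* 1.** Sample bounds additive in the two dimensions are known, with many rounds, for matrix games (Grigoriadis and Khachiyan, 1995) and multi-distribution learning (Haghtalab et al., 2022). Haghtalab et al. (2025) study the number of rounds in the latter problem. In the agnostic case they obtain $\tilde O(\sqrt N)$ rounds, with polynomial lower bounds in a restricted oracle model.

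The exponent $2/3$ is known for matrix games when each round makes one two-sided matrix-vector query. The upper bound is due to Karmarkar et al. (2026), and the lower bounds to Kornowski and Shamir (2025) and Wu and Fang (2026). Theorem 4.1(a) is a counterpart of that upper bound for occupancy polytopes.

Those lower bounds do not apply here, because one round can simulate many approximate queries. Indeed, Theorem 4.1(b,c) goes below $\varepsilon^{-2/3}$ rounds. Our main results are Theorems 4.1(b,c) and 4.2(a). Theorem 4.2(b) is a routine pointer-chasing argument that completes the table.

***Remark* 2.** The lower bounds remain valid when $\mathcal P,\rho,r$ are unknown. Theorem 4.1(a,b) then needs one more round and $\mathrm{poly}(M,1/\varepsilon,1/(1-\gamma))$ more samples, independently of $N$ (Appendix C.1). So when $N$ is a large enough polynomial in $M$, the three plateaus persist, at about $M$, $\sqrt M$ and $1$ samples per agent on average. We do not prove that the extra term can be made $O^*(M)$.

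***Remark* 3.** Unlike FedNPG, our protocols are tabular and send cost information to the server. The lower bounds allow arbitrary messages, so they cover every protocol that exchanges only policies.

## 5 Conclusion

We have shown that it matters whether heterogeneous constraints are observed at the same states. When they are not, the trade-off between rounds and samples gains a plateau at $N\sqrt M$, extending from $\varepsilon^{-1/2}$ to $\varepsilon^{-2/3}$ rounds. We have not optimized the horizon dependence or the powers of $1/\varepsilon$ in the sample counts.

## References

- S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.
- E. Altman. *Constrained Markov Decision Processes*. 1999.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
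- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.
- N. Haghtalab, M. Jordan and E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.
- N. Haghtalab, O. Montasser and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- H. Jin, L. Zhang and Z. Zhang. Federated reinforcement learning with constraint heterogeneity. arXiv:2405.03236, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. ALT, 2024.
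- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. COLT, 2025, and its revised version.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. 2014.
- M. Warmuth, J. Liao and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. ICML, 2006.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

## Appendix A Implementation of FedPair

Products of vectors are coordinatewise. A *draw* from $y\in Q$ by agent $i$ is a pair $(z,b_i(z))$ with $z\sim y$. It costs at most $H$ samples. The server simulates agent $0$.

**Advantages.** For $u\in Q$, fix a Markov policy $\pi$ realizing it. For $b\in\mathbb R^Z$, define
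$$q_b(h,s,a)=\frac1H\mathbb E_\pi\Big[\sum_{l=h}^{H-1}b(l,s_l,a_l)\,\Big|\,s_h=s,a_h=a\Big],$$
$$(\Psi_ub)(h,s,a)=q_b(h,s,a)-\sum_{a'}\pi(a'|h,s)q_b(h,s,a'),\qquad G_u=\Psi_u^\top\operatorname{diag}(u)\Psi_u.$$
Thus $\langle b,G_ub'\rangle$ is the covariance of two advantage functions under $u$.

**Parameters.** Let $y$ be the current center. Put $\delta=\sqrt\tau/H$ and $\Lambda=H^2\delta/\tau\ge12$. Take $\sigma=1/8$ without resets, and $\sigma=1/(8\sqrt H)$ with resets.

**The response.** Given $k\in\mathbb R^Z$, let $(u,\bar k)$ be a saddle point of
$$\min_{u\in Q}\ \max_{\|\bar k\|_\infty\le1}\ \langle k,u\rangle+\langle\bar k,y-u\rangle.$$
Put $\Delta=\|y-u\|_1$ and $\chi=\min(1,y/u)$, with $\chi=1$ where $u=0$. These objects depend only on $k$ and $y$. For $\|g\|_\infty\le\sigma$, define
$$x(k,g)=u-\tfrac18G_u(\bar k+\chi g).$$
We predict $\langle b_i,x(k,g)\rangle$ by
$$Y_i=\big\langle\chi b_i,\ u-\tfrac18G_u\bar k-\tfrac18G^\circ(\chi g)\big\rangle,$$
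where $G^\circ=G_u$ without resets and $G^\circ=G_y$ with resets.

**Experts.** Each expert $e$ has a vector $\beta_e$ and a payoff $U_e$.

- Type 1, one for each $i\in I$: $\beta_e=\Lambda\hat b_i$ and $U_e=\langle\beta_e,x(k,g)\rangle$.
- Type 2, one for each $0\le i\le N$: $\beta_e=\sigma b_i$ and $U_e=\sigma Y_i+\Delta/4$.

**Algorithm 2 (the FedPair step).** Take $T'$ and $m'$ sufficiently large, of order $\tilde O(\Lambda^2/\tau^2)$.

1. In one round, collect $T'$ independent batches as in Lemma C.4.
2. For $t=1,\dots,T'$, the server does the following.
   - Draw $m'$ experts independently from the current distribution $p_t$ of the Hedge algorithm.
   - Write the average of their vectors as $k_t+g_t$, where $k_t$ collects type 1 and $g_t$ collects type 2. The server knows $k_t$, and knows $g_t$ only as a list of indices.
   - Use batch $t$ to estimate all payoffs for $(k_t,g_t)$ within $\tau$. Clip them to $[-\Lambda,\Lambda]$ and pass them to Hedge.
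3. In one round, learn all newly drawn rows, obtaining $I'$. Form $\hat g_t$ by replacing each $b_i$ in $g_t$ by $\hat b_i$.
4. If $\Phi(I)-\Phi(I')\le\delta$, return $\frac1{T'}\sum_tx(k_t,\hat g_t)$.

Simulating many boosting iterations from one round of queries is an idea from parallel boosting (Karbasi and Larsen, 2024).

## Appendix B Auxiliary Lemmas

We use four standard facts.

- **(F1)** If $y$ maximizes entropy on a closed convex set of distributions containing $x$, then $\mathrm{KL}(x\|y)\le\mathrm{Ent}(y)-\mathrm{Ent}(x)$ (Csiszár, 1975).
- **(F2)** For distributions $x,y$ and any $\phi$, the Donsker–Varadhan inequality gives $\langle\phi,x\rangle\le\mathrm{KL}(x\|y)+\log\langle y,e^\phi\rangle$.
- **(F3)** With $O(N)$ experts and payoffs in $[-\Lambda,\Lambda]$, Hedge has average regret at most $\tau$ after $O(\Lambda^2\tau^{-2}\log(2N))$ iterations (Freund and Schapire, 1997).
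- **(F4)** Draw $O(\tau^{-2}\log(|Z|/\eta))$ independent copies of a random $b\in[-1,1]^Z$. With probability $1-\eta$, for every distribution $x$ on $Z$, the mean of $[\langle b,x\rangle]_+$ exceeds its empirical mean by at most $\tau$. This is the Rademacher bound for $\ell_1$-bounded predictors (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

**Lemma B.1 (Estimation).** Let $y\in Q$. Each of the following can be estimated within $\zeta$, with probability $0.9$, from draws from $y$ that do not depend on $f$ or $G$.

- (a) $\langle f,b_i\rangle$, where $|f|\le4y$, from $O(\zeta^{-2})$ draws by agent $i$.
- (b) $\langle b_i,Gb_j\rangle$, where $G$ is symmetric and $\sum_{z'}|G(z,z')|\le4y(z)$, from $O(\zeta^{-2}+\sqrt{|Z|}/\zeta)$ draws by each of $i$ and $j$.

*Proof.* For (a), average $f(z)b_i(z)/y(z)$, which is bounded by $4$.

For (b), take $n$ draws by each agent, using two independent sets if $i=j$. Average
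$$\phi(z,z')=\frac{G(z,z')b_i(z)b_j(z')}{y(z)y(z')}$$
over all $n^2$ pairs. The average is unbiased. The conditional means of $\phi$ given either argument are bounded by $4$. Since $|G(z,z')|\le4y(z')$,
$$\mathbb E\phi^2\le4\sum_{z,z'}\frac{|G(z,z')|}{y(z)}\le16|Z|.$$
Terms that share no draw are independent, so the variance is at most $32/n+16|Z|/n^2$. Apply Chebyshev's inequality. ∎

Part (b) is a collision estimator, akin to the one Aaronson and Ambainis (2015) use for quadratic forms. Part (a) implements Evaluate. Medians of logarithmically many independent copies make the failure probability inverse-polynomially small.

**Lemma B.2 (Learning a row).** Learn$(i)$ can be implemented, with high probability, using $\tilde O(|Z|/\tau)$ draws.

*Proof.* Let $\bar x\in Q$ maximize $\sum_z\log x(z)$, the sum being over reachable coordinates. First-order optimality gives $\sum_zx(z)/\bar x(z)\le|Z|$ for all $x\in Q$. With high probability, $\tilde O(|Z|/\tau)$ draws from $\bar x$ include every $z$ with $\bar x(z)\ge\tau/|Z|$. The other coordinates have mass at most $\tau$ under every $x\in Q$. Set $\hat b_i=b_i$ where observed, and $\hat b_i=0$ elsewhere. ∎

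**Lemma B.3 (The matrix $G_u$).** Let $u,y,x'\in Q$.

- (a) $\langle b,x'-u\rangle=H\langle x',\Psi_ub\rangle$.
- (b) $\|\Psi_ub\|_\infty\le2\|b\|_\infty$, and $\sum_{z'}|G_u(z,z')|\le4u(z)$.
- (c) If $\|\ell\|_\infty\le2$, then both $u\pm G_u\ell/8$ lie in $Q$ and are at most $2u$.
- (d) Let $\|b\|_\infty,\|b'\|_\infty\le1$. Then $\langle b,G_ub'\rangle$ is the mean of a variable in $[-4,4]$ that reads $b,b'$ at no more than $4H$ random coordinates, whose law depends only on $u$. Moreover,
$$|\langle b,(G_u-G_y)b'\rangle|\le32H\|u-y\|_1.$$

*Proof.* Part (a) is the performance difference lemma (Kakade and Langford, 2002).

(b) The matrix of $b\mapsto q_b$ is nonnegative, with row sums at most $1$. Its $u$-weighted column sum at $z'$ is at most $u(z')$, since each layer contributes at most $u(z')/H$. The same holds for its average over actions. So $|\Psi_u|$ has row sums at most $2$ and weighted column sums at most $2u$. Both claims follow.

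(c) Let $f=\pm\Psi_u\ell/8$. Then $|f|\le1/2$, and $f$ has mean zero under $\pi$ at every state. Follow $\pi$, except at one uniformly random step, where the action is drawn from $\pi(1+f)$. For every $b$, this changes the value by $\langle u,f\,\Psi_ub\rangle=\pm\langle b,G_u\ell\rangle/8$. So this policy has the claimed occupancy. The bound by $2u$ follows from (b).

(d) Choose $h$ uniformly and run $\pi$ to $(s_h,a_h)$. Generate four independent continuations, numbers 1 and 3 from $(s_h,a_h)$, and numbers 2 and 4 from $s_h$. Let $X_l(b)$ be $1/H$ times the sum of $b$ along continuation $l$. The required variable is
$$(X_1(b)-X_2(b))(X_3(b')-X_4(b')).$$

Couple this experiment, action by action, with the one for the policy $\pi'$ of $y$. Each action lies on one of four paths, and each path is distributed as a trajectory of $\pi$. So the coupling fails with probability at most
$$4H\sum_{h,s}u(h,s)\,\mathrm{TV}\big(\pi(\cdot|h,s),\pi'(\cdot|h,s)\big)\le4H\|u-y\|_1.$$
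Here $u(h,s)$ is the marginal, and we used $u(h,s)\|\pi-\pi'\|_1\le2\|u(h,s,\cdot)-y(h,s,\cdot)\|_1$. The variable ranges over an interval of length $8$, which gives the bound. ∎

## Appendix C Omitted Proofs

### C.1 Upper bounds

The protocols make polynomially many estimates, each from fresh randomness. By a union bound, we may assume that all of them, and all other high-probability events below, succeed.

**Lemma C.1.** Algorithm 1 uses $O(1+\delta^{-1}\log|Z|+w\tau^{-1}\log(N+1))$ rounds. If $v\le J^*$, its output $\bar x$ satisfies $\langle b_i,\bar x\rangle\le150\tau$ for all $i$.

*Proof.* Every iteration keeps a point or lowers $\Phi$ by more than $\delta$. This bounds the rounds. If $v\le J^*$, then (1) places the optimal occupancy in every $K(I)$, so the algorithm does not abort.

Consider an iteration that keeps $x$, and let $\lambda$ be the normalized weights. By (2) and (F4), $\sum_i\lambda_i[\hat v_i]_+\le72\tau$. So the final total weight is at most $(N+1)e^{36T\tau/w}$.

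Also $[\hat v_i]_+\le2w$, and $1+t\ge e^{t/2}$ on $[0,1]$. So the final $W_i$ is at least $\exp(\sum[\hat v_i]_+/(4w))$, summing over kept points. Comparing the two bounds gives
$$\langle b_i,\bar x\rangle\le\tau+\frac{4w\log(N+1)}T+144\tau\le150\tau.\qquad∎$$

**Lemma C.2.** For $\delta=\tau^{2/3}$, FedCut performs a $(\delta,2\sqrt\delta)$-step.

*Proof.* Let $y,y'$ be the old and new centers. Rows in $I$ have $\langle b_i,y\rangle\le3\tau$. If the entropy drops by at most $\delta$, then (F1) and Pinsker's inequality give $\|y-y'\|_1\le\sqrt{2\delta}$. The selected row is at most $3\tau$ at $y'$, and was within $2\tau$ of the largest row at $y$. So every row at $y$ is at most $5\tau+\sqrt{2\delta}\le2\sqrt\delta$. ∎

The next lemma is the core of FedPair. Although the response is affine in $g$, it competes with every policy near the center, however large $k$ is.

**Lemma C.3.** For all $k$, all $\|g\|_\infty\le\sigma$ and all $x'\in Q$, the point $x=x(k,g)$ lies in $Q$ and satisfies $\langle1-\chi,x\rangle\le\Delta$. Moreover,
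$$\langle k+g,x-x'\rangle\le65H^2\,\mathrm{KL}(x'\|y)-\Delta/2.$$

*Proof.* Put $\ell=\bar k+\chi g$, $\psi=\Psi_u\ell$ and $D=\mathrm{KL}(x'\|y)$. Then $\|\ell\|_\infty\le2$ and $|\psi|\le4$. By the definition of $\chi$,
$$\langle1-\chi,y\rangle\le\langle1-\chi,u\rangle=\Delta/2.$$
Lemma B.3(c) gives $x\in Q$ and $x\le2u$, so $\langle1-\chi,x\rangle\le\Delta$. Now decompose
$$\langle k+g,x-x'\rangle=\langle k-\bar k,x-x'\rangle+\langle\ell,x-u\rangle+\langle\ell,u-x'\rangle+\langle(1-\chi)g,x-x'\rangle.$$

*First term.* By the saddle property, $u$ minimizes $\langle k-\bar k,\cdot\rangle$ on $Q$. Both $x$ and $2u-x$ lie in $Q$, so $x$ is also a minimizer. This term is at most $0$.

*Second term.* It equals $-\langle u,\psi^2\rangle/8$.

*Third term.* Apply Lemma B.3(a), and then (F2) with $\phi=-\psi/(64H)$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\langle\ell,u-x'\rangle=-H\langle x',\psi\rangle\le64H^2D-H\langle y,\psi\rangle+\langle y,\psi^2\rangle/64.$$
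The saddle property gives $\langle\bar k,y-u\rangle=\Delta$. Hence $H\langle y,\psi\rangle=\langle\ell,y-u\rangle\ge(1-\sigma)\Delta$. Also $\langle y,\psi^2\rangle\le\langle u,\psi^2\rangle+8\Delta$.

*Fourth term.* By (F2),
$$\langle1-\chi,x'\rangle\le D+(e-1)\langle1-\chi,y\rangle\le D+\Delta.$$
So this term is at most $\sigma(D+2\Delta)$.

In the sum, $\langle u,\psi^2\rangle$ has a negative coefficient. The rest is at most $65H^2D-(7/8-3\sigma)\Delta$, and $\sigma\le1/8$. ∎

**Lemma C.4.** Let $x=x(k,g)$. Every expert satisfies
$$\langle\beta_e,x\rangle\le U_e\le\langle\beta_e,x\rangle+\Delta/2.$$
Suppose $g$ is a combination of rows with known nonnegative coefficients summing to at most $\sigma$. Then all payoffs can be estimated within $\tau$ from a batch collected independently of $(k,g)$. The batch needs $O^*(\sqrt M)$ samples per agent, or $O^*(1)$ with resets.

*Proof.* Lemma C.3 gives $|\langle\chi b_i,x\rangle-\langle b_i,x\rangle|\le\Delta$. Without resets, $Y_i=\langle\chi b_i,x\rangle$. With resets, Lemma B.3(d) gives $|Y_i-\langle\chi b_i,x\rangle|\le4\sigma H\Delta$. In both cases $\sigma|Y_i-\langle b_i,x\rangle|\le\Delta/4$. This proves the first claim, and also shows $|U_e|\le\Lambda$.

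Apart from known quantities, the payoffs are combinations of
$$\langle\chi G_u\hat b_i,b_j\rangle,\qquad\langle\chi(u-G_u\bar k/8),b_i\rangle,\qquad\langle\chi b_i,G^\circ(\chi b_j)\rangle.$$
It suffices to estimate these within $\zeta=\tau/\Lambda$.

Since $\chi u\le y$, Lemma B.3(b) shows that Lemma B.1(a) covers the first two. Without resets, Lemma B.1(b) covers the third, with $G=\operatorname{diag}(\chi)G_u\operatorname{diag}(\chi)$.

With resets, the server simulates $\tilde O(\zeta^{-2})$ copies of the experiment in Lemma B.3(d) for $y$. Every agent samples all the coordinates that occur. The server applies $\chi$ afterwards, and Hoeffding's inequality gives the third estimate. ∎

**Lemma C.5.** FedPair performs a $(\delta,69H^2\delta/\sigma)$-step.

*Proof.* Suppose the entropy drops by at most $\delta$, and let $y'$ be the new center. By (F1), $\mathrm{KL}(y'\|y)\le\delta$. Every drawn row belongs to $I'$, so
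$$\langle k_t+g_t,y'\rangle\le\max(2\Lambda\tau,3\sigma\tau)=2H^2\delta.$$
Hoeffding's inequality gives $\|k_t+g_t-\sum_ep_t(e)\beta_e\|_\infty\le\tau$. Put $x_t=x(k_t,g_t)$. Lemmas C.4 and C.3 yield
$$\sum_ep_t(e)U_{t,e}\le\langle k_t+g_t,x_t\rangle+\tau+\Delta_t/2\le67H^2\delta+\tau.$$

Regret and estimation error add at most $3\tau$, by (F3). So the average $\bar x$ of the $x_t$ satisfies, for every expert,
$$\langle\beta_e,\bar x\rangle\le67H^2\delta+4\tau\le68H^2\delta.$$
Type 1 experts give $\langle b_i,\bar x\rangle\le69\tau$ for $i\in I$. Type 2 experts give $\langle b_i,\bar x\rangle\le68H^2\delta/\sigma$ for all $i$.

Finally, $x(k_t,\hat g_t)\in Q$. By Lemma B.3(b), its $\ell_1$ distance from $x_t$ is at most $\frac12\langle u_t,|\hat g_t-g_t|\rangle\le\tau$. This proves (2). ∎

**Proof of Theorem 4.1.** Run Algorithm 1 in parallel for all $v\in\tau\mathbb Z\cap[0,1]$, and evaluate the outputs. Among those whose estimates are all at most $151\tau$, choose the one with the largest $v$. By Lemma C.1, this level is at least $J^*-\tau$. All its rows are at most $152\tau$, so by (1) it is a $154\kappa\tau$-solution.

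Lemmas C.1 and C.2 give $\tilde O(\tau^{-2/3})$ rounds for FedCut. Lemmas C.1 and C.5 give $\tilde O(H/(\sigma\sqrt\tau))$ rounds for FedPair. In total there are $O^*(1)$ calls to Learn and Evaluate, and $O^*(1)$ batches. Lemma C.4 then gives the sample counts. ∎

**Unknown dynamics (Remark 2).** Reward-free exploration (Jin et al., 2020, Lemma 3.6) uses $\mathrm{poly}(M,H,1/\eta)$ episodes to build, with probability $0.99$, a model in which every Markov policy has occupancy within $\ell_1$ distance $\eta$ of the truth. One agent does this in one round, and also takes over the row $b_0$. Run the protocol on this model.

Each copy of an estimator in Lemma B.1 uses at most $n_0=\mathrm{poly}(M,H,1/\tau)$ draws. Take $\eta\le\min\{1/(10n_0),\tau/(2|Z|)\}$. By coupling, each copy still succeeds with probability $0.8$, which suffices for the medians. In Lemma B.2, each required coordinate keeps half its probability. The error in (1) grows by at most $\kappa\eta$, which both of its uses absorb because $\kappa\ge5$.

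### C.2 Lower bounds

Both constructions hide a chain that can be uncovered only one link per round, in the tradition of Nemirovski (1994).

Let $L=R+1$ and $d_i=1/2+\varepsilon$. A *null* action has zero reward and zero costs, which gives the Slater margin. Choose distinct agents $i_1,\dots,i_L$ uniformly at random. Given functions $\varphi_0,\dots,\varphi_L$ with values in $[-1,1]$ that vanish on the null action, set on all other actions
$$r=\frac12+\frac{\varphi_0}{4L},\qquad c_{i_j}=\frac12+\frac{\varphi_{j-1}-\varphi_j}4.$$
The other agents hold *decoy* costs, specified below.

In *world $j$*, only $i_1,\dots,i_j$ hold their links, and everyone else holds a decoy. The hard distribution is world $L$. We fix the protocol's coins.

**Lemma C.6.** In world $L$, if $J^*\ge1/2+4\varepsilon$, every $\varepsilon$-solution has $J_{\varphi_L}\ge4L\varepsilon\ge8\varepsilon$.

*Proof.* Telescoping gives $r-\frac1L\sum_jc_{i_j}=\varphi_L/(4L)$ on every action. An $\varepsilon$-solution has $J_r\ge1/2+3\varepsilon$ and $J_{c_i}\le1/2+2\varepsilon$. ∎

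**Proof of Theorem 4.2(a).** Write $S=|\mathcal S|$. All states are absorbing, $\rho$ is uniform, and the non-null actions are $a=\pm1$. Let $\varphi_j(s,a)=a\,\xi_j(s)$, where $\xi_0\equiv1$ and all other $\xi_j(s)$ are independent uniform signs. A decoy is $\frac12+\frac a4(\omega(s)-\omega'(s))$, with its own independent signs. Suppose $B\le\varepsilon N\sqrt S/3$.

*A good policy exists.* At state $s$, play $\operatorname{sign}\sum_{j=0}^L\xi_j(s)$, breaking ties uniformly. Let $X$ be a sum of $L+1$ uniform signs. By symmetry, the action has the same correlation with each $\xi_j$, namely
$$\mu=\frac{\mathbb E|X|}{L+1}\ge\frac{(\mathbb EX^2)^{3/2}}{(L+1)(\mathbb EX^4)^{1/2}}\ge\frac1{\sqrt{6L}}.$$
So each cost has mean $1/2$, and the reward has mean $1/2+\mu/(4L)\ge1/2+5\varepsilon$. Each value is an average of $S$ independent variables in $[0,1]$. By Hoeffding's inequality, $J^*\ge1/2+4\varepsilon$ except with probability $(N+1)e^{-2S\varepsilon^2}\le1/10$.

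*The last link is rarely sampled.* Let $m=\lfloor\sqrt{S/(10L)}\rfloor$. Since $S\ge\varepsilon^{-2}\ge2500L^3$, we have $m\ge\sqrt{S/L}/7$. Draw each agent's list of initial states in advance. Call an agent *heavy by round $t$* if its quotas in rounds $1,\dots,t$ sum to more than $m$. Define
$$p_j=\Pr_{\text{world }j}(i_j\text{ is heavy by round }j-1),$$
so that $p_1=0$. For $j\ge2$, let $\mathcal G$ be the event that

1. the first $m$ states on the lists of $i_{j-1}$ and $i_j$ are disjoint;
2. $i_{j-1}$ is not heavy by round $j-2$;
3. $i_j$ is not heavy by round $j-1$.

In world $j-1$, condition 1 fails with probability at most $m^2/S$, and condition 2 fails with probability $p_{j-1}$. Given the earlier identities, $i_j$ is independent of the run and uniform over at least $N/2$ agents. At most $B/m$ agents ever become heavy, so condition 3 fails with probability at most $2B/(mN)$.

The event $\mathcal G$ is determined by the identities, the lists and the observations in rounds $1,\dots,j-2$. On $\mathcal G$, no state is sampled by both $i_{j-1}$ and $i_j$ in those rounds. We claim that, given the identities and lists, any such record of observations has the same probability in worlds $j-1$ and $j$.

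Costs are independent across states, so it suffices to check one state $s$. If $i_j$ has not sampled $s$, the observed costs there are defined identically in both worlds. If it has, then $i_{j-1}$ has not. In that case $\xi_{j-1}(s)$ and $\xi_j(s)$ enter no other agent's observations, so the link at $s$ is distributed as an independent decoy. This proves the claim.

Hence $\mathcal G$ has the same probability in both worlds, and
$$p_j\le p_{j-1}+\frac{m^2}S+\frac{2B}{mN}.$$
Summing over $j$ and using $L^{3/2}\le1/(50\varepsilon)$,
$$p_L\le\frac1{10}+\frac{14L^{3/2}B}{N\sqrt S}\le\frac15.$$

*The output fails.* Any policy has $J_{\varphi_L}=\frac1S\sum_sf(s)\xi_L(s)$, where $|f|\le1$ depends only on the policy. Condition on the identities and on a run in which $i_L$ never becomes heavy.

The states sampled by $i_L$ contribute at most $m/S\le\varepsilon$. At the other states the signs $\xi_L(s)$ remain independent and uniform, so their contribution has mean zero and variance at most $1/S\le\varepsilon^2$. Thus $J_{\varphi_L}\ge8\varepsilon$ with probability at most $1/49$.

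By Lemma C.6, the success probability is at most $\frac1{10}+\frac15+\frac1{49}<\frac23$. ∎

**Proof of Theorem 4.2(b).** Write $A=|\mathcal A|$. Fix a non-null action $a_0$, and choose further distinct non-null actions $a_1,\dots,a_L$ uniformly. Let $\varphi_j$ be the indicator of $a_j$, and let decoys equal $1/2$ on non-null actions. The uniform policy on $a_0,\dots,a_L$ is feasible, so
$$J^*\ge\frac12+\frac1{4L(L+1)}\ge\frac12+4\varepsilon.$$

Suppose $B\le\varepsilon NA$. For $1\le t\le R$, let $\mathcal E_t$ be the event that, in world $t-1$, some $i_j$ with $j>t$ samples $a_{j-1}$ or $a_j$. Given that run and the links present in it, each of these agent-action pairs is uniform over at least $NA/4$ possibilities. Hence
$$\Pr\Big(\bigcup_t\mathcal E_t\Big)\le\frac{8L^2B}{NA}\le\frac14.$$

Outside this union, we claim that all worlds $j\ge t$ agree through round $t$. This is trivial for $t=0$. If it holds for $t-1$, these worlds send the same messages in round $t$ as world $t-1$ does. The agents $i_j$ with $j>t$ then act as in world $t-1$, and meet no altered cost. Every other agent has the same cost in all worlds $j\ge t$. This proves the claim.

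So outside the union, the output equals the output in world $R$, where $a_L$ is still uniform over at least $A/2$ actions. By Markov's inequality, that output has $J_{\varphi_L}\ge8\varepsilon$ with probability at most $1/(4A\varepsilon)\le1/16$. By Lemma C.6, the success probability is at most $5/16$. ∎

**Proof of Corollary 4.3.** In this regime $O^*(1)=n^{o(1)}$ and $\tilde O(1)=\varepsilon^{-o(1)}$. Learning every row takes one round and $O^*(NM)$ samples. Together with Theorem 4.1, this gives all the upper bounds.

Theorem 4.2(a) with $N=n$ and $|\mathcal S|=\lfloor n/3\rfloor$ gives the lower bound $n^{3/2-o(1)}$. Theorem 4.2(b) with $N=|\mathcal A|=n$ gives $n^{2-o(1)}$.

For the linear lower bound, take one state, two actions, and zero rewards and thresholds. A random agent has cost $1$ on a random action, and all other costs vanish. Unless that agent is sampled, the output succeeds with probability at most $1/2$. Hence $B\ge N/6$. ∎
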